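# Optimal Decoding of Truly Binary Data from Pairwise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Balsubramani (2016) showed that a logistic neuron is the minimax decoder of a bit from its pairwise correlations with a code, provided the adversary may randomize the data. We determine how much better a decoder can do when the data are actual bits. For $n$ examples and an $H$-bit code of redundancy $r$, there is a sharp threshold at $n=H^{(1/2+o(1))r}$. Above it, the logistic neuron is always asymptotically optimal. Below it, the neuron can be no better than a coin flip on data that the correlations determine exactly. For distinct codewords, the threshold is $2H/\log_2H$ spare bits. We also identify what replaces the neuron: for every binary code, a network of $\tilde O(H^2)\cdot\mathrm{poly}(1/\epsilon)$ *periodic* neurons is within $\epsilon$ of minimax optimal.

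## 1 Introduction

Suppose an autoencoder has compressed each of $n$ bit vectors into $H$ bits. Its decoder sees the codewords, together with the average correlation between each data bit and each code bit. Balsubramani (2016) posed decoding as a game against an adversary who picks any data consistent with these correlations. The optimal strategy turned out to be a layer of logistic neurons, although no model had been assumed.

That derivation lets the adversary play values in $[-1,1]$, read as randomized bits. Appendix B of that paper argues informally that this relaxation is essentially tight when data are abundant. Since the relaxed game is solved exactly, any improvement in worst-case decoding must come from knowing that the data are bits. This paper asks how large the improvement can be, and what kind of decoder achieves it.

The improvement can be the entire loss, even with $H^{(1/2-o(1))H}$ examples. Whether this can happen is decided by the sample size and by how much of its capacity the code wastes. We locate the boundary, including its leading constant.

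On both sides of the boundary, a small architecture again emerges from the game. Its neurons have a sawtooth transfer function, and their number is independent of $n$.

### 1.1 Notation

The loss and the constraints decompose over the visible bits, so we study one of them. Its values on the examples form $\mathbf x\in\{\pm1\}^n$. The code is $\mathbf E\in\{\pm1\}^{H\times n}$, with columns $\mathbf e_i$ and $H\ge2$. The decoder is given $\mathbf E$ and $\frac1n\mathbf E\mathbf x$.

The *redundancy* of $\mathbf E$ is the least $r$ such that no codeword is used more than $n2^{r-H}$ times. It lies in $[0,H]$. It is at least $H-\log_2n$, with equality exactly when the codewords are distinct.

The cross-entropy of a reconstruction $\tilde{\mathbf x}\in[-1,1]^n$ against data $\mathbf y\in[-1,1]^n$ is
$$\ell(\mathbf y,\tilde{\mathbf x})=\frac1n\sum_{i=1}^n\left[\frac{1+y_i}2\ln\frac2{1+\tilde x_i}+\frac{1-y_i}2\ln\frac2{1-\tilde x_i}\right],$$
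with $0\cdot\infty=0$. Let $\Psi(s)=\ln(1+e^s)+\ln(1+e^{-s})$. If $\tilde x_i=\tanh(s_i/2)$, the $i$th summand is $\frac12(\Psi(s_i)-y_is_i)$, which is 1-Lipschitz in the logit $s_i$.

We write $h$ for binary entropy in nats, $(s)_+=\max(s,0)$, and $\operatorname{saw}(s)=s-\lfloor s+\frac12\rfloor$.

### 1.2 Problem Setup

We compare two adversaries:

- The *randomized* adversary plays in $P=\{\mathbf y\in[-1,1]^n:\mathbf E\mathbf y=\mathbf E\mathbf x\}$.
- The *binary* adversary plays in $F=P\cap\{\pm1\}^n$.

The values of the two games are
$$\mathcal L^{\rm rand}=\min_{\tilde{\mathbf x}}\max_{\mathbf y\in P}\ell(\mathbf y,\tilde{\mathbf x}),\qquad \mathcal L^{\rm bin}=\min_{\tilde{\mathbf x}}\max_{\mathbf y\in F}\ell(\mathbf y,\tilde{\mathbf x}).$$
They satisfy $0\le\mathcal L^{\rm bin}\le\mathcal L^{\rm rand}\le\ln2$, where $\ln 2$ is the loss of a coin flip.

A logistic neuron $\tilde x_i=\tanh(\mathbf w^\top\mathbf e_i/2)$ has the same loss on every point of $P$. So by Theorem 1 of Balsubramani (2016), $\mathcal L^{\rm rand}$ is also the infimum of the loss of such neurons on the true data.

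Section 2 determines when the two values can differ, and Section 3 describes a near-optimal decoder for the binary game. Related work is in Section 4, extensions in Section 5, and proofs in Appendix A.

## 2 Decoding with a Logistic Neuron

Our first result shows that the worst-case gap between the games jumps from its largest possible value to zero.

**Theorem 1.** *Fix $\delta\in(0,\frac14]$ and let $H\to\infty$. Let $n\ge H^2$ and $r\in[0,H]$ depend on $H$, with $r\ge H-\log_2n$.*

*(a) If $n\le H^{(1/2-\delta)r}$, then for all large $H$ there are a code of redundancy at most $r$ and data $\mathbf x$ with*
$$\mathcal L^{\rm bin}=0,\qquad\mathcal L^{\rm rand}\ge(1-2H/n)\ln2 .$$
*The code has a constant bit, so adding a bias to the neuron does not help.*

*(b) If $n\ge H^{(1/2+\delta)r}$, then $\mathcal L^{\rm rand}-\mathcal L^{\rm bin}\to0$, uniformly over codes of redundancy at most $r$ and over all data.*

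Taking $r=H$ places no restriction on the code. In that case, data are abundant enough to justify the relaxation only at $n=H^{(1/2+o(1))H}$.

Taking $r=H-\log_2n$ describes an encoder that gives every example its own codeword and has $r$ bits to spare. The threshold then falls at
$$r=(2+o(1))\,\frac H{\log_2H}.$$
With fewer spare bits, no decoder beats the logistic neuron by any fixed amount. With slightly more, while the rate of the code still tends to 1, the neuron can miss essentially all of the information in the correlations.

## 3 Decoding with Periodic Neurons

### 3.1 Going Beyond Monotone Transfer Functions

Changing the sigmoid does not close the gap.

**Proposition 2.** *For all large $H$, there are $n=2^{H/3+O(1)}$ distinct codewords with a constant bit, and a vector $\mathbf u\in\mathbb R^H$, such that the data $x_i=\operatorname{sgn}\operatorname{saw}(\mathbf u^\top\mathbf e_i)$ have $\mathcal L^{\rm bin}=0$. However, every reconstruction $\tilde x_i=\sigma(\mathbf w^\top\mathbf e_i)$ with monotone $\sigma:\mathbb R\to[-1,1]$ has loss at least $\ln2-o(1)$ on $\mathbf x$.*

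In this example every $\mathbf u^\top\mathbf e_i$ is very close to an integer. Flipping bits is then subject to a constraint modulo 1, which a randomized adversary does not face. We show next that constraints of this kind account for the whole gap, for every code.

### 3.2 A Near-Optimal Decoder for Every Code

A *periodic neuron* is a map $\mathbf e\mapsto\operatorname{saw}(\mathbf u^\top\mathbf e)$. A *periodic list* $f$ consists of tests $(\mathbf u_1,\theta_1),\dots,(\mathbf u_L,\theta_L)$ with $\theta_j>0$, and a default $(\mathbf u_0,a)$. On input $\mathbf e$:

- It returns $\operatorname{sgn}\operatorname{saw}(\mathbf u_j^\top\mathbf e)$ for the first $j\ge1$ with $|\operatorname{saw}(\mathbf u_j^\top\mathbf e)|\ge\theta_j$.
- If there is no such $j$, it returns $a\operatorname{saw}(\mathbf u_0^\top\mathbf e)$, clipped to $[-1,1]$.

A *periodic network* with gain $G>0$ combines lists $f_1,\dots,f_m$ by a median regularized with $\Psi$:
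$$\tilde x(\mathbf e)=\tanh\frac{G\,\hat g(\mathbf e)}2,\qquad \hat g(\mathbf e)=\operatorname*{arg\,min}_{s\in[-1,1]}\left[\frac{\Psi(Gs)}G+\frac1m\sum_{k=1}^m|s-f_k(\mathbf e)|\right].\tag{1}$$
With one list, no tests, and $\|\mathbf u_0\|_1<\frac12$, this is a logistic neuron with its logit clipped to $[-G,G]$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,\frac12]$ and $n\ge C(H\ln H)^9\epsilon^{-19}$. For every $\mathbf E$ and $\mathbf x$, some periodic network with at most $C(H\ln H)^2\epsilon^{-10}$ neurons satisfies*
$$\max_{\mathbf y\in F}\ell(\mathbf y,\tilde{\mathbf x})\le\mathcal L^{\rm bin}+\epsilon .$$

The network depends on the data only through the correlations. For smaller $n$, the exact minimax decoder is already a table of size polynomial in $H/\epsilon$. We have not optimized the exponents.

The real weights cannot conceal a table of the data. Since $\mathbf u$ matters only modulo 1, a test is determined by the position of $(\mathbf u,\theta)$ among $O(H2^H)$ hyperplanes in $\mathbb R^{H+1}$. There are therefore only $2^{O(H^2)}$ different tests.

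### 3.3 Where the Weights Come From

The weights of the logistic decoder are Lagrange multipliers. If $\mathbf y$ minimizes a linear function $\mathbf g^\top\mathbf y$ over $P$, duality provides a linear $f$ with $y_i(g_i-f(\mathbf e_i))\le0$ for every $i$. Periodic lists play the same role over $F$.

Let $D$ be the least positive integer with $2^D>(2D+1)^H$, so that $D=O(H\ln H)$.

**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds. Let $\alpha\in(0,\frac1{10}]$, $n\ge C_0D^9/\alpha^6$, and $\mathbf g\in[-1,1]^n$. If $\mathbf y$ minimizes $\mathbf g^\top\mathbf y$ over $F$, then some periodic list $f$ with at most $8D^2/\alpha$ tests satisfies*
$$\frac1n\sum_{i=1}^n\big(y_i(g_i-f(\mathbf e_i))\big)_+\le30\alpha .$$

Theorem 3 follows by applying this to a few samples from the adversary's optimal mixed strategy.

The case $F=\{\mathbf x\}$ and $\mathbf g=\mathbf x$ is of separate interest. On any sufficiently large set of codewords, a labeling determined by its correlations agrees with the sign of one short periodic list on all but $30\alpha n$ examples.

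## 4 Discussion and Related Work

The game studied here is due to Balsubramani (2016), building on Balsubramani & Freund (2015). That paper's minimax theorem and loss guarantee are unaffected by our results. We address its informal claim of tightness for binary data.

Integrality has long been known to help in special cases. In coin weighing, $H$ sums determine an arbitrary string of about $\frac12H\log_2H$ bits (Lindström, 1965; Cantor & Mills, 1966). Threshold functions are determined by their correlations (Chow, 1961), and so are some other functions (Winder, 1971). Theorem 4 gives an approximate description of all such labelings, on arbitrary point sets.

Theorem 1 is closest to work on proximity in integer programming. Eisenbrand & Weismantel (2018) bound the distance between fractional and integer optima by $H(2H+1)^H$, by finding repeated prefix sums in a Steinitz ordering. Lee et al. (2020) give a bound nearly linear in the largest minor, which is at most $H^{H/2}$ here. The same scale bounds irreducible zero-sum sequences of sign vectors (Kuhlmann et al., 2026). The endpoint $r=H$ is thus what earlier work would predict, and part (a) is a short construction from the matrices of Alon & Vu (1997).

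The new part of Theorem 1 is the matching dependence on redundancy. For distinct codewords we have $n\le2^H$, where a bound of $H^{H/2}$ says nothing. We borrow the prefix-sum idea, but ask only that two prefix sums be close enough for other examples to absorb their difference.

Theorem 4 is related to structure theorems for subset sums (Szemerédi & Vu, 2006; Conlon et al., 2023; Chen et al., 2026). From that literature we take the ideas of passing to a robust subset and reserving some elements to repair errors. Those theorems treat the dimension as a constant, whereas our bounds are polynomial in it. Periodic dual functions go back to Gomory (1969), and Blair & Jeroslow (1982) express the values of integer programs exactly by nested rounding. Theorem 4 is approximate, but uses one layer of sawtooth functions and has size independent of $n$. The example in Proposition 2 resembles the homogeneous distributions of Bruna et al. (2021).

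Our results concern worst-case data and exactly known correlations. Theorem 3 shows that a small decoder exists, but gives no efficient way to learn it. The logistic decoder keeps the advantage of convex training.

## 5 Extensions

### 5.1 Hamming Loss

For expected Hamming loss, the entropy $h(z)$ in equation (2) below becomes $\min(z,1-z)$. The proof of Theorem 1 applies unchanged and gives the same threshold, with $\frac12$ in place of $\ln2$.

### 5.2 Learned Encodings

Like the decoding theorem of Balsubramani (2016), our theorems take the code as given. Standard results show that optimizing the code does not always remove the gap.

Take a uniformly random sign matrix of data, with $n=\lfloor\frac13H\log_2H\rfloor$ examples and $n$ visible bits. A coin-weighing code determines every row, so the binary game has value zero. Now allow arbitrary real codes $\mathbf E$ and weights $\mathbf W$. By Warren (1968), the matrices $\mathbf W\mathbf E-\theta$ have $2^{O(nH\log(n/H))}=2^{o(n^2)}$ sign patterns. By Hoeffding's inequality, with high probability all of them have correlation $o(1)$ with the data. The last step of Appendix A.2 then gives every logistic autoencoder a loss of $\ln2-o(1)$ per bit.

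We do not know whether binary decoding can save more than a logarithmic factor in code length once both encoders are optimized.

## A Proofs

We use four published results.

- **(F1)** (Alon & Vu, 1997.) There are invertible matrices in $\{0,1\}^{k\times k}$ whose inverses have an entry of absolute value $k^{(1/2+o(1))k}$.
- **(F2)** (Banaszczyk, 2012.) Any $N$ vectors in the Euclidean unit ball of $\mathbb R^H$ that sum to zero can be ordered so that every prefix sum has norm $O(\sqrt H+\sqrt{\ln N})$.
- **(F3)** (Banaszczyk, 1993.) For a lattice of rank $d$, the covering radius times the length of a shortest nonzero dual vector is at most $d/2$.
- **(F4)** (Diakonikolas et al., 2010.) Every $\pm1$-valued halfspace on the cube lies pointwise between two polynomials of degree $O(\epsilon^{-2}\ln^2(1/\epsilon))$ whose uniform means are within $\epsilon$ of its own.

Put $\mathbf t_i=x_i\mathbf e_i$, and let $\mathbf T$ have these columns. Write $y_i=x_i(1-2z_i)$, so that $z_i$ is the probability of flipping bit $i$. Then $P$ corresponds to the vectors $\mathbf z\in[0,1]^n$ with $\mathbf T\mathbf z=0$, and $F$ to the indicators of zero-sum subsets of the $\mathbf t_i$. Minimax cross-entropy equals maximum entropy over the adversary's convex hull (Grünwald & Dawid, 2004), so
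$$\mathcal L^{\rm rand}=\max_{\mathbf z\in[0,1]^n\cap\ker\mathbf T}\frac1n\sum_ih(z_i),\qquad\mathcal L^{\rm bin}=\max_{\mathbf z\in\operatorname{conv}(\{0,1\}^n\cap\ker\mathbf T)}\frac1n\sum_ih(z_i).\tag2$$

### A.1 The Threshold

**Proof of Theorem 1(a).** Let $k=\lfloor r\rfloor-2$. From $H-r\le\log_2n\le\frac r2\log_2H$ we get $\ln k\sim\ln H$. So (F1) gives a matrix $\mathbf A$, with columns $\mathbf a_1,\dots,\mathbf a_k$, and a standard basis vector $\mathbf a_0$ such that $(\gamma_1,\dots,\gamma_k)^\top=\mathbf A^{-1}\mathbf a_0$ has an entry of absolute value greater than $n$. Set $\mathbf a_{k+1}=0$, $\gamma_0=-1$, and $\gamma_{k+1}=-\sum_{l=0}^k\gamma_l$.

Consider the $k+2$ sign vectors $(1,\mathbf 1-2\mathbf a_l)$. Coefficients $c_l$ form a linear relation among them exactly when $\sum c_l=0$ and $\sum c_l\mathbf a_l=0$, that is, when $\mathbf c=-c_0\boldsymbol\gamma$. Negate the vectors with $\gamma_l<0$, and call the resulting family $\mathbf v_0,\dots,\mathbf v_{k+1}$. Then $\sum_l|\gamma_l|\mathbf v_l=0$, and every nonzero integer relation among the $\mathbf v_l$ has $L_1$ norm greater than $n$.

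Let $m_l=(n-2H)|\gamma_l|/\|\boldsymbol\gamma\|_1$ and $N_l=2\lceil m_l/2\rceil$. Since $k+2\le H$, we have $\sum N_l\le n$. Create $N_l$ examples of each type $l$, and then extra examples of type 0 until there are $n$.

Let $\mathbf s_1,\mathbf s_2,\dots$ cycle through $\{\pm1\}^{H-k-1}$ in an order with $\mathbf s_{2q}=-\mathbf s_{2q-1}$. Give the $q$th example of type $l$ the vector $\mathbf t_i=(\mathbf v_l,\mathbf s_q)$. Let $x_i$ be the last coordinate of $\mathbf t_i$, and let $\mathbf e_i=x_i\mathbf t_i$. The last code bit is then constant.

A nonempty zero-sum subset would give a nonzero integer relation among the $\mathbf v_l$ of norm at most $n$. Hence $F=\{\mathbf x\}$ and $\mathcal L^{\rm bin}=0$.

Put $z_i=m_l/(2N_l)$ on the first $N_l$ examples of type $l$, and $z_i=0$ on the extras. The vectors $\mathbf s_q$ cancel in pairs, so $\mathbf T\mathbf z=0$. Since $h(z)\ge2z\ln2$ on $[0,\frac12]$, equation (2) gives $\mathcal L^{\rm rand}\ge(1-2H/n)\ln2$.

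Finally, $\mathbf v_l\ne\pm\mathbf v_{l'}$ for $l\ne l'$. So equal codewords have the same type and the same vector $\mathbf s_q$. Each codeword therefore occurs at most $\lceil n2^{k+1-H}\rceil\le\max(1,n2^{k+2-H})\le n2^{r-H}$ times. ∎

Part (b) rests on a packing bound. For $A\subseteq\{\pm1\}^H$ and $M=2^l\ge2$, define
$$A_M=\Big\{\sum_{j=0}^{l-1}2^j\mathbf a_j:\mathbf a_j\in A\Big\}.$$
Each element of $A_M-A_M$ is a signed sum of at most $2M$ members of $A$, with repetition allowed.

**Lemma 5.** *Let $|A|\ge2^{H-r'}$, $\rho>0$, and $M\ge\rho\ln^2H$. Consider a list of integer vectors of $L_1$ norm at most $H\rho$, each having all its coordinates of the same parity. If no two entries of the list differ by an element of $A_M-A_M$, then its length is at most $N:=2M^{r'}e^{2H/\ln H}$.*

*Proof.* Expansions with $l$ digits $\pm1$ are unique, so $|A_M|=|A|^l\ge M^{H-r'}$. The translates of $A_M$ by the listed vectors are disjoint, and each point in them has coordinates of a single parity.

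Let $\tau=\rho\ln H$, and give a point $\mathbf v$ the weight $\exp\big(-\sum_j(|v_j|-M+1)_+/\tau\big)$. Every point of every translate has weight at least $e^{-H/\ln H}$.

In one dimension, each parity class has total weight at most $M+1/\sinh(1/\tau)\le M+\tau$. So the total weight available is at most $2(M+\tau)^H\le2M^He^{H/\ln H}$. Dividing by the weight of one translate gives the bound. ∎

**Proof of Theorem 1(b).** We may assume $r\ge H/\log_2H$. Otherwise $n\ge2^{H-H/\log_2H}$, and the hypothesis still holds for large $H$ after raising $r$ to $H/\log_2H$. In particular $n\ge2^{H/2}$.

Fix $\eta\in(0,\frac12)$. Let $\mathbf z$ attain $\mathcal L^{\rm rand}$ in (2), and let $S=\{i:\eta\le z_i\le1-\eta\}$. If $|S|<\eta n$, then $\mathcal L^{\rm rand}\le h(\eta)+\eta$. We show that otherwise the gap is $o(1)$. This suffices because $\eta$ is arbitrary.

*Step 1: rounding with a small error.* Choose $m=\lfloor|S|/H^2\rfloor$ disjoint *blocks* of size $H^2$ in $S$, uniformly at random. Call the blocks, and all remaining singletons of $[n]$, *cells*.

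Consider all ways to assign to each cell $B$ a distribution on $\{0,1\}^B$ so that the expected vector sums of the cells add to zero. These assignments form a polytope, cut from a product of simplices by $H$ equations. At a vertex, all but at most $H$ of the distributions are point masses.

The product distributions with means $z_i$ give a point of this polytope. Write that point as the mean of a random vertex, and sample every cell from the vertex. This yields $\mathbf Z\in\{0,1\}^n$ with $\|\mathbf T\mathbf Z\|_\infty\le H^3$. Given the partition, each restriction $\mathbf Z_B$ has the product distribution. In particular $\mathbb E\mathbf Z=\mathbf z$.

*Step 2: most blocks absorb most examples.* Say that a block $B$ *absorbs* $i\in S$ if both $\sum_{j\in B}Z_j\mathbf t_j+\mathbf t_i$ and $\sum_{j\in B}Z_j\mathbf t_j-\mathbf t_i$ are subset sums of $(\mathbf t_j)_{j\in B}$.

Take any $B^+\subseteq S$ of size $H^2+1$. Sample a subset of it with independent probabilities $z_j$, and let $Y$ be its vector sum. Call an index *forced* if all subsets of $B^+$ with sum $Y$ agree on it. A value of $Y$ with $q$ forced indices has probability at most $e^{-\eta q}$. The entropy of $Y$ is at most $H\ln(2H^2+3)$, so the expected number of forced indices is at most $H\ln(2H^2+3)/\eta$.

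Suppose $i\notin B$ and $B$ does not absorb $i$. Extend $\mathbf Z_B$ to $B^+=B\cup\{i\}$ by a fresh bit with mean $z_i$. At least one value of this bit makes $i$ forced, and that value has probability at least $\eta$. If $i$ is uniform in $S\setminus B$, then it is uniform in $B^+$ given $B^+$. So a random block fails to absorb a uniform $i\in S$ with probability at most
$$\frac{H^2}{|S|}+\frac{H\ln(2H^2+3)}{\eta^2H^2}=o(1).$$

By Markov's inequality, with probability $1-o(1)$ at least half of the indices in $S$ are each absorbed by at least $m/2$ blocks. On this event, let $A$ be the set of their codewords. The redundancy bound gives $|A|\ge2^{H-r'}$, where $r'=r+\log_2(2/\eta)$.

*Step 3: removing the error.* The coordinates of $\mathbf T\mathbf Z$ all have the same parity. So we can append at most $H^3$ dummy sign vectors to the family $(\mathbf t_i:Z_i=1)$ to make its sum zero. By (F2), some ordering of this family has all prefix sums of $L_1$ norm at most $H\rho$, where $\rho=C'\sqrt{\ln n}$ for an absolute constant $C'$. Let $M$ be the least power of two with $M\ge\rho\ln^2H$, and take $N$ from Lemma 5.

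The dummies cut the ordering into at most $H^3+1$ runs. Let $\mathbf p_0,\dots,\mathbf p_q$ be the prefix sums of the whole ordering along one run. Starting at $a=0$, find the last $a'\le q$ with $\mathbf p_{a'}-\mathbf p_a\in A_M-A_M$, and keep vectors $a+1,\dots,a'$ of the run. If $a'<q$, discard vector $a'+1$ and restart from $a=a'+1$.

The prefix sums at the starting positions satisfy the hypothesis of Lemma 5, so there are at most $N$ of them. Over all runs, we therefore discard at most $N'=(H^3+1)N$ vectors. The kept vectors add up to a signed sum of at most $2MN'$ members of $A$.

Cancel each term of this sum by changing the subset chosen in a block that absorbs it. Use a different block for each term, and avoid blocks containing a discarded vector. This is possible if $(2M+1)N'\le m/2$. It produces $\mathbf Z'\in\{0,1\}^n$ with
$$\mathbf T\mathbf Z'=0,\qquad\|\mathbf Z'-\mathbf Z\|_1\le H^2(2M+1)N'.$$

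*Step 4: counting.* Since $H/\ln H=O(r)$ and $\ln M=(\frac12+o(1))\ln\ln n$, we have $\ln N=(\frac12+o(1))\,r\ln\ln n$. The function $\ln n/\ln\ln n$ is increasing for large $n$, so the hypothesis gives $\ln n/\ln\ln n\ge(\frac12+\delta-o(1))r$. Hence
$$H^2(2M+1)N'\le n^{1/(1+2\delta)+o(1)}=o(n).$$
This also verifies the requirement $(2M+1)N'\le m/2$.

When the event of Step 2 fails, set $\mathbf Z'=0$. Then $\mathbb E\mathbf Z'$ is feasible for the second maximum in (2), and $\|\mathbb E\mathbf Z'-\mathbf z\|_1=o(n)$. As $h$ is bounded and uniformly continuous, $\mathcal L^{\rm bin}\ge\mathcal L^{\rm rand}-o(1)$. ∎

### A.2 Monotone Neurons

**Proof of Proposition 2.** Let $\tau=2^{-2H/3}$ and $\nu=\tau2^{H-1}$. Draw $\mathbf u$ uniformly from $[0,1)^H$. Among the sign vectors with last coordinate 1, let $C_+$ and $C_-$ be those with $\operatorname{saw}(\mathbf u^\top\mathbf e)$ in $(0,\tau)$ and $(-\tau,0)$, respectively. These are the codewords.

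Any two of the candidate vectors are linearly independent, so the values $\mathbf u^\top\mathbf e\bmod1$ are uniform and pairwise independent. For a monomial $\chi$ in the first $H-1$ bits, the sum $\sum_{\mathbf e\in C_\pm}\chi(\mathbf e)$ has variance at most $\nu$. Its mean is $\nu$ if $\chi=1$, and zero otherwise. There are $2^{o(H)}$ monomials of degree at most $\sqrt H$. By Chebyshev's inequality, we can fix $\mathbf u$ so that all of their sums are within $\nu^{2/3}$ of their means.

In particular $|C_\pm|=(1+o(1))\nu$, so $n\tau<1$. Every $\mathbf u^\top\mathbf t_i$ lies in $\mathbb Z+(0,\tau)$. Thus no nonempty subset of the $\mathbf t_i$ sums to zero, and $\mathcal L^{\rm bin}=0$.

Apply (F4) with degree at most $\sqrt H$ and error $o(1)$. The two polynomials have mean absolute value at most 2, so their coefficients are at most 2 in absolute value. Their averages on $C_+$ and $C_-$ are therefore within $2^{o(H)}\nu^{-1/3}=o(1)$ of their uniform means. It follows that every halfspace has correlation $o(1)$ with $\mathbf x$, uniformly.

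A monotone neuron is an average of halfspaces, since $\sigma(s)=\frac12\int_{-1}^1\operatorname{sgn}(\sigma(s)-\theta)\,d\theta$. Hence
$$\ell(\mathbf x,\tilde{\mathbf x})=\frac1n\sum_i\ln\frac2{1+x_i\tilde x_i}\ge\ln2-\frac1n\sum_ix_i\tilde x_i=\ln2-o(1).\qquad∎$$

### A.3 Periodic Multipliers

We now prove Theorem 4. Replacing $\mathbf x$ by $\mathbf y$ leaves $F$ unchanged, so take $\mathbf t_i=y_i\mathbf e_i$. Put $c_i=y_ig_i\in[-1,1]$. Optimality of $\mathbf y$ means that
$$\mathbf c^\top\mathbf Z\le0\quad\text{for all }\mathbf Z\in\{0,1\}^n\text{ with }\mathbf T\mathbf Z=0.\tag3$$

A *short relation* is a nonzero vector in $\{0,\pm1\}^n\cap\ker\mathbf T$ with at most $D$ nonzero entries. Any $D$ indices support one, because their $2^D$ subsets have at most $(2D+1)^H$ different sums.

The next lemma extracts the constraints that hold modulo 1.

**Lemma 6.** *Let $S\subseteq[n]$ be nonempty and $0<\beta<1/(2D)$. There are a set $J\subseteq S$ and a subspace $\mathcal W\subseteq\mathbb R^S$, with $|J|<D$ and $\dim\mathcal W<D$, such that:*

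*(i) For each $\mathbf w\in\mathcal W$, there is $\mathbf u\in\mathbb R^H$ with $\mathbf u^\top\mathbf t_i-w_i$ within $\beta$ of an integer for all $i\in S$.*

*(ii) Every short relation supported in $S$ is orthogonal to $\mathcal W$.*

*(iii) If $\mathbf z\in\mathcal W^\perp$, $\mathbf Z\in\mathbb Z^S$, and $\|\mathbf Z-\mathbf z\|_1\le D$, then $\sum_{i\in S}Z_i\mathbf t_i=\sum_{j\in J}k_j\mathbf t_j$ for integers $k_j$ with $\sum|k_j|\le2D^3/\beta$.*

*Proof.* Let $J$ be a maximal subset of $S$ supporting no short relation. Then $|J|<D$. By maximality, the column submatrices satisfy $\mathbf T_S=\mathbf T_J\Pi$ for some $\Pi\in\{0,\pm1\}^{J\times S}$.

Let $X_0\subseteq\mathbb R^J$ be the row space of $\mathbf T_J$. While some $\mathbf q_{s+1}\in\mathbb Z^J$ has $0<\operatorname{dist}(\mathbf q_{s+1},X_s)\le\beta/D$, set $X_{s+1}=X_s+\mathbb R\mathbf q_{s+1}$. This stops in fewer than $D$ steps at a rational subspace $X$. Define $\mathcal W=\Pi^\top X$.

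(i) Let $\boldsymbol\xi\in X$. Round it by the nearest-plane method (Babai, 1986). That is, for $s$ in decreasing order, subtract an integer multiple of $\mathbf q_s$ so that the component in $X_s\cap X_{s-1}^\perp$ has length at most $\beta/(2D)$. These components are mutually orthogonal. So $\boldsymbol\xi=\mathbf T_J^\top\mathbf u+\mathbf q+\boldsymbol\zeta$, with $\mathbf q$ integral and $\|\boldsymbol\zeta\|_2\le\beta/(2\sqrt D)$. Then $\|\boldsymbol\zeta\|_1\le\beta$, and multiplying by $\Pi^\top$ proves (i).

(ii) Suppose a short relation has a nonzero inner product with some $\mathbf w\in\mathcal W$. Scale $\mathbf w$ to make that product $\frac12$. By (i), the product is within $D\beta<\frac12$ of an integer, a contradiction.

(iii) The lattice $\Lambda=\mathbb Z^J\cap X^\perp$ spans $X^\perp$, and its dual is the orthogonal projection of $\mathbb Z^J$ onto $X^\perp$. By the stopping rule, every nonzero dual vector is longer than $\beta/D$. Since $\Pi\mathbf z\in X^\perp$, (F3) gives $\boldsymbol\lambda\in\Lambda$ with $\|\Pi\mathbf z-\boldsymbol\lambda\|_1\le D^3/\beta$. (If $X^\perp=0$, take $\boldsymbol\lambda=0$.)

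We have $\mathbf T_J\boldsymbol\lambda=0$ because $X_0\subseteq X$. So $\mathbf k=\Pi\mathbf Z-\boldsymbol\lambda$ represents the required sum, and $\|\mathbf k\|_1\le D^2+D^3/\beta$. ∎

Fix the parameters
$$K=\Big\lfloor\frac{\alpha n}{D^2}\Big\rfloor,\qquad\beta=\frac{\alpha^3}{8D^2},\qquad R=\Big\lceil\frac{2D^3}\beta\Big\rceil,\qquad\kappa=2D^2R.$$
Then $\kappa=O(D^7/\alpha^3)$. For large enough $C_0$,
$$K\ge\frac{\alpha n}{2D^2},\qquad2\kappa\le\alpha^2K,\qquad3\kappa D\le\alpha^2n.\tag4$$

A *substitute* for $i$ is a set of fewer than $D$ other indices whose vectors, with suitable signs, sum to $\mathbf t_i$. Call $S$ *robust* if every $i\in S$ has $K$ pairwise disjoint substitutes inside $S$. For robust $S$, summing Lemma 6(ii) over these substitutes gives
$$\|\mathbf w\|_\infty\le\|\mathbf w\|_1/K\quad\text{for all }\mathbf w\in\mathcal W.\tag5$$

**Lemma 7.** *If $S$ is nonempty and robust, then some $\mathbf w\in\mathcal W$ satisfies $\sum_{i\in S}(c_i-w_i)_+\le\alpha^2(2n+\|\mathbf w\|_1)$.*

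*Proof.* Restrict all vectors to $S$. Let $\mathbf z\in\mathcal W^\perp\cap[\alpha^2,1-\alpha^2]^S$. We round $\mathbf z$ to a zero-sum set in order to bound $\mathbf c^\top\mathbf z$.

Choose $2R$ substitutes in $S$ for each $j\in J$, all mutually disjoint. A greedy choice succeeds because their union $U$ has size at most $\kappa<K$.

We preset the bits on $U$ as follows. On $R$ of the substitutes for $j$, select exactly the indices with a minus sign. Complementing such a substitute adds $\mathbf t_j$ to the sum. On the other $R$, select exactly the indices with a plus sign, so that complementing subtracts $\mathbf t_j$.

Each $l\in U$ has at least $K/2$ disjoint substitutes in $S$ that avoid $U$. Average the corresponding short relations, each signed to equal 1 at $l$. The average lies in $\mathcal W^\perp$ and has $L_1$ norm at most $D$. It is 1 at $l$, zero on the rest of $U$, and at most $2/K$ in absolute value elsewhere.

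Add multiples in $[-1,1]$ of these averages to $\mathbf z$ so that it takes the preset values on $U$. The result stays in $\mathcal W^\perp\cap[0,1]^S$, since $2\kappa/K\le\alpha^2$. The objective falls by at most $\kappa D$.

Now maximize the objective over $\mathcal W^\perp\cap[0,1]^S$ with the presets fixed. An optimal vertex has fewer than $D$ fractional coordinates. Rounding them down loses at most $D$ more. By Lemma 6(iii), the resulting set has sum $\sum_{j\in J}k_j\mathbf t_j$ with $|k_j|\le R$. Complementing $|k_j|$ suitable substitutes for each $j$ cancels this sum and loses at most $\kappa$. By (3) and (4),
$$\mathbf c^\top\mathbf z\le\kappa D+D+\kappa\le\alpha^2n .$$

Linear programming duality now gives $\mathbf w\in\mathcal W$ with $(\mathbf c-\mathbf w)^\top\mathbf z\le\alpha^2n$ on the whole box $[\alpha^2,1-\alpha^2]^S$. This also holds if the box misses $\mathcal W^\perp$, since the dual is then unbounded below. The maximum over the box equals $\sum_i(c_i-w_i)_+-\alpha^2\|\mathbf c-\mathbf w\|_1$. The lemma follows from $\|\mathbf c\|_1\le n$. ∎

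**Proof of Theorem 4.** We must bound the total cost $\sum_i(c_i-y_if(\mathbf e_i))_+$. Each term is at most 2.

Start with $S=[n]$ and an empty list, and proceed in rounds. Begin each round by *pruning*: remove, one at a time, indices that lack $K$ disjoint substitutes in the current $S$. If $S$ becomes empty, stop with the default zero. Otherwise $S$ is robust, and we take $\mathcal W$ and $\mathbf w$ from Lemmas 6 and 7.

We use the following consequence of Lemma 6(i). If $\mathbf w'\in\mathcal W$ and $\|\mathbf w'\|_\infty\le\frac14$, then some $\mathbf u$ satisfies
$$|y_i\operatorname{saw}(\mathbf u^\top\mathbf e_i)-w_i'|\le\beta\quad\text{for all }i\in S.\tag6$$
This holds because $\operatorname{saw}$ is odd away from the half-integers.

*Case 1: $\|\mathbf w\|_1\le n/\alpha$.* Lemma 7 gives $\sum_S(c_i-w_i)_+\le2\alpha n$. By (4) and (5), $\|\mathbf w\|_\infty\le a/4$ for $a=8D^2/\alpha^2$. Apply (6) to $\mathbf w/a$, make $(\mathbf u,a)$ the default, and stop. We have $a\beta=\alpha$, and clipping does not increase any cost. So the indices in $S$ cost at most $3\alpha n$.

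*Case 2: $\|\mathbf w\|_1>n/\alpha$.* Since $(-w_i)_+\le1+(c_i-w_i)_+$, Lemma 7 gives $\sum_S(-w_i)_+\le2\alpha\|\mathbf w\|_1$. Rescale $\mathbf w$ so that $\|\mathbf w\|_\infty=\frac14$. By (5) and (4), we then have $\|\mathbf w\|_1\ge K/4$ and $\beta n\le\alpha\|\mathbf w\|_1$. Take $\mathbf u$ from (6), and put $v_i=y_i\operatorname{saw}(\mathbf u^\top\mathbf e_i)$. Then
$$\sum_S|v_i|\ge0.9\|\mathbf w\|_1,\qquad\sum_S(-v_i)_+\le3\alpha\|\mathbf w\|_1.$$

Let $N(\theta)$ count the $i\in S$ with $|v_i|\ge\theta$, and let $N_-(\theta)$ count those with $v_i\le-\theta$. Then
$$\int_0^{1/2}\Big(N(\theta)-\frac{N_-(\theta)}{12\alpha}\Big)\,d\theta\ge0.65\|\mathbf w\|_1\ge\frac K8 .$$
So some $\theta>0$ has $N(\theta)\ge K/4$ and $N_-(\theta)\le12\alpha N(\theta)$. Append the test $(\mathbf u,\theta)$, remove from $S$ the $N(\theta)$ indices on which it fires, and begin the next round. On all but $N_-(\theta)$ of these indices, the list returns $y_i$ and the cost is zero.

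There are thus at most $4n/K\le8D^2/\alpha$ tests. The indices they remove cost at most $24\alpha n$ in total.

It remains to count the indices pruned over all rounds. When $i$ is pruned, let $U_i$ be the union of a maximal disjoint family of its substitutes in the current $S$. Then $|U_i|<KD$, and $U_i$ meets every substitute for $i$ in that $S$.

Suppose more than $KD^2$ indices are pruned. Among them, repeatedly select the earliest pruned index $i$ that remains, and delete $\{i\}\cup U_i$. This selects at least $D$ indices, and these support a short relation. The earliest index $i$ in that relation has a substitute made of indices selected later. Those indices were in $S$ when $i$ was pruned, and they avoid $U_i$. This is a contradiction.

So at most $KD^2\le\alpha n$ indices are pruned, and the total cost is at most $(3+24+2)\alpha n\le30\alpha n$. ∎

### A.4 The Minimax Decoder

**Proof of Theorem 3.** Set
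$$G=\ln(2/\epsilon),\qquad\alpha=\frac{\epsilon^3}{2000G},\qquad m=\lceil\alpha^{-2}\rceil,\qquad\phi(s)=\frac{\Psi(Gs)}G.$$
For large enough $C$, the assumption on $n$ implies that of Theorem 4.

Restrict the decoder to logits $G\mathbf g$ with $\mathbf g\in[-1,1]^n$. Clipping a logit to $[-G,G]$ raises its loss by at most $\ln(1+e^{-G})\le\epsilon/2$. So the restricted binary game has value at most $\mathcal L^{\rm bin}+\epsilon/2$.

Its loss is $\frac G{2n}\sum_i(\phi(g_i)-y_ig_i)$, which is convex in $\mathbf g$ and affine in $\mathbf y$. It therefore has a saddle point $(\mathbf g,\mu)$, where $\mu$ is a distribution on $F$. Let $\mathbf p$ be the mean of $\mu$. Every point in the support of $\mu$ minimizes $\mathbf g^\top\mathbf y$ over $F$. Each $g_i$ minimizes $\phi(s)-p_is$ over $[-1,1]$.

By sampling from $\mu$, we can choose $\mathbf y^1,\dots,\mathbf y^m$ in its support whose average $\bar{\mathbf y}$ satisfies $\|\bar{\mathbf y}-\mathbf p\|_1\le n/\sqrt m\le\alpha n$. Let $f_k$ be the list that Theorem 4 provides for $\mathbf y^k$, and put
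$$d_{ik}=\big(y_i^k(g_i-f_k(\mathbf e_i))\big)_+,\qquad\bar d_i=\frac1m\sum_kd_{ik}.$$
Then $\sum_i\bar d_i\le30\alpha n$. Combine the lists by (1), and write $\hat g_i=\hat g(\mathbf e_i)$.

For each $i$ and $k$,
$$|f_k(\mathbf e_i)-g_i|=y_i^k(f_k(\mathbf e_i)-g_i)+2d_{ik},\qquad|f_k(\mathbf e_i)-\hat g_i|\ge y_i^k(f_k(\mathbf e_i)-\hat g_i).$$
Comparing the objective of (1) at $\hat g_i$ and at $g_i$ therefore gives
$$\phi(\hat g_i)-\phi(g_i)\le\bar y_i(\hat g_i-g_i)+2\bar d_i.$$

On $[-1,1]$ we have $\phi''\ge\frac G2e^{-G}=G\epsilon/4$. By the optimality of $g_i$,
$$\frac{G\epsilon}8(\hat g_i-g_i)^2\le\phi(\hat g_i)-\phi(g_i)-p_i(\hat g_i-g_i)\le2|\bar y_i-p_i|+2\bar d_i .$$
The right side averages to at most $62\alpha$. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_iG|\hat g_i-g_i|\le\sqrt{496\,G\alpha/\epsilon}\le\epsilon/2 .$$

Each summand of the loss is 1-Lipschitz in its logit. So the network has loss at most $\mathcal L^{\rm bin}+\epsilon$ on every $\mathbf y\in F$. It has at most $m(8D^2/\alpha+1)=O((H\ln H)^2\epsilon^{-10})$ neurons. ∎
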